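# An Elementary Proof of Randomized Sparsification for Observability Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Sun, and Motee showed that, with constant probability, $O(n\log n/\epsilon^2)$ independent leverage-score samples from a finite frame for $\mathbb{R}^n$ form a frame with controlled loss in two estimation measures. The loss is expressed through a statistic of the sampling weights. Their argument imports a spectral sparsification theorem, which rests on matrix concentration. We give a self-contained proof whose tools are the Sherman–Morrison formula, Markov's inequality, and the arithmetic–geometric mean inequality. Its main step bounds the mean of a regularized error covariance by a scalar recursion. For every $\epsilon\in(0,1]$, the same loss bounds hold with the same probability $1/4$ once the number of samples exceeds $\epsilon^{-1}n\log(48n)$.

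## I. Introduction

Each sample of a linear network, taken at one subsystem and one instant, measures the inner product of the initial state with a known vector. The initial state can be recovered exactly when these vectors form a frame. A large network may offer far more samples than an estimator can afford, so one wants to know how many can be discarded and at what cost. In [1], Mousavi, Sun, and Motee answer this question for sampling by leverage scores. Their main sparsification result, [1, Theorem 5], bounds the resulting increase in the standard deviation and in the entropy of the estimation error. The purpose of this paper is to prove that theorem from first principles.

The proof in [1] begins with the spectral approximation theorem of [2], [3], which controls all eigenvalues of a reweighted sample. That theorem is derived from Rudelson's inequality [4] or from the matrix tail bounds of [5], [6]. These depend, respectively, on the noncommutative Khintchine inequality, the Golden–Thompson inequality, and Lieb's concavity theorem. Matrix concentration remains the route in recent expositions [7]. In [8], it yields a related covariance bound for randomized sensor selection. In [9], expected inverse covariances are obtained without concentration, but for volume sampling, in which the draws are dependent.

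Our method comes from filtering. In [10] and [11], the expected covariance of a Kalman filter with random observations is bounded by a deterministic Riccati recursion. We borrow from [10] the comparison with a filter that has a deterministic gain. The closest argument we know in numerical linear algebra is in [12], where random rank-one Cholesky updates are compared with a scalar recursion. Tracking a shifted inverse through rank-one updates is also the basis of [13], [14]. Our contribution is to show that leverage-score sampling reduces the Riccati bound to a single number, and that this first-moment bound suffices for all of [1, Theorem 5].

Section III describes the problem. Section IV gives a short derivation of the frame construction in [1, Theorem 2], which supplies frames to be sparsified. Section V states the sparsification theorem and the two lemmas behind it, and does not depend on Section IV. Section VI compares our proof with the earlier one. All proofs are in the Appendix.

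## II. Mathematical Notations

The standard basis of $\mathbb{R}^n$ is $e_1,\dots,e_n$, the identity matrix is $\mathbf I$, and logarithms are natural. For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. This order is preserved by expectations, traces, and congruences $\mathbf X\mapsto\mathbf B\mathbf X\mathbf B^T$. On positive definite matrices it is reversed by inversion.

A finite family $\Phi$ in $\mathbb{R}^n$ is a *frame* if it spans $\mathbb{R}^n$, or equivalently if its *frame matrix*
$$\mathbf S=\sum_{\phi\in\Phi}\phi\phi^T$$
is positive definite. Members with different indices are treated as distinct. Zero vectors affect nothing below and are discarded.

## III. Problem Statement

Consider the network $\dot x=\mathbf Ax$ with unknown initial state $x_0\in\mathbb{R}^n$. Each subsystem $i$ in a set $\Omega\subset\{1,\dots,n\}$ is sampled at a finite set of times $\Theta_i$. Since $x_i(t)=\langle x_0,\mathrm e^{\mathbf A^Tt}e_i\rangle$, the samples correspond to the family
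$$\Phi=\big(\mathrm e^{\mathbf A^Tt}e_i\ \big|\ i\in\Omega,\ t\in\Theta_i\big).\tag{1}$$
If $\Phi$ is a frame and the samples carry independent $\mathcal N(0,\sigma^2)$ noise, the least-squares error has covariance $\sigma^2\mathbf S^{-1}$. The two estimation measures of [1] are
$$\rho_d(\Phi)=\sigma\sqrt{\operatorname{Tr}(\mathbf S^{-1})},\qquad \rho_e(\Phi)=-\log\det\mathbf S .$$

The sparsification procedure [1, Algorithm 1] applies to any finite frame. Define the leverage scores and sampling probabilities by
$$r_\phi=\phi^T\mathbf S^{-1}\phi,\qquad \pi(\phi)=r_\phi/n .$$
Draw $\phi_1,\dots,\phi_q$ independently from $\pi$. The output $\Phi_s$ consists of the members that were drawn, each kept once. A member drawn $f$ times receives the weight $w_s(\phi)=f/(q\pi(\phi))$. Put
$$\mathbf S_s=\sum_{\phi\in\Phi_s}\phi\phi^T,\qquad \mathbf S_w=\sum_{\phi\in\Phi_s}w_s(\phi)\,\phi\phi^T .$$
The estimation measures of $\Phi_s$ are computed from the unweighted matrix $\mathbf S_s$. The weights enter the guarantee through
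$$\chi=\inf\Big\{c>0\ \Big|\ \sum_{\phi\in\Phi_s}w_s(\phi)\big(c-w_s(\phi)\big)\phi\phi^T\succeq\mathbf 0\Big\},\qquad \bar\chi=\mathbb E\{\chi\}.\tag{2}$$

The *problem* is to show that $\Phi_s$ is likely to be a frame and to bound its loss in both measures in terms of $\bar\chi$.

## IV. Construction of Observability Frames

Let $\mathrm p(\lambda)=\prod_m(\lambda-\lambda_m)^{p_m}$ be the minimal polynomial of $\mathbf A$, with distinct roots $\lambda_m$. Let $E(t)$ be the row vector with entries $t^k\mathrm e^{\lambda_mt}$ for $0\le k<p_m$. Let $\mathbf C_\Omega$ be the matrix with rows $e_i^T$ for $i\in\Omega$.

**Proposition 1** ([1, Theorem 2]). *If $(\mathbf A,\mathbf C_\Omega)$ is observable and $\mathbf E_i=[E(t)]_{t\in\Theta_i}$ has full column rank for every $i\in\Omega$, then the family (1) is a frame for $\mathbb{R}^n$.*

The computation with Jordan blocks in [1] can be skipped by viewing each output as an exponential polynomial. This viewpoint is standard in sampled observability [15], [16], and we claim no novelty for it.

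## V. Frame Sparsification

### A. Bounds on the Loss of Estimation Quality

**Theorem 1.** *Let $\Phi$ be a finite frame for $\mathbb{R}^n$, let $\epsilon\in(0,1]$, and run the procedure of Section III with*
$$q>\frac{n}{\epsilon}\log(48n).\tag{3}$$
*Then $\Phi_s$ is a frame with probability at least $47/48$. Moreover, with probability at least $1/4$, it is a frame that satisfies both*
$$\frac{\rho_d(\Phi_s)-\rho_d(\Phi)}{\rho_d(\Phi)}\le-1+\sqrt{\frac{4\bar\chi}{1-\epsilon}}\tag{4}$$
*and*
$$\rho_e(\Phi_s)-\rho_e(\Phi)\le n\log\frac{4\bar\chi}{1-\epsilon}.\tag{5}$$
*For $\epsilon=1$, the right-hand sides are read as $+\infty$.*

This contains [1, Theorem 5]. That result asserts the frame property with probability at least $1/2$, and (4)–(5) with probability at least $1/4$. It takes $\epsilon\in(1/\sqrt n,1]$ and $q=O(n\log n/\epsilon^2)$, where the constant is understood to be sufficiently large. This range of $\epsilon$ forces $n\ge2$, and then $48n<n^7$. Hence every $q\ge7n\log n/\epsilon^2$ satisfies (3).

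*Example 1.* Let $\mathbf A=\mathbf 0$ and sample every subsystem once, so that $\Phi=(e_1,\dots,e_n)$ and $\pi$ is uniform. Then $\Phi_s$ is a frame only if every $e_i$ is drawn. This is the coupon collector's problem, whose threshold is $n\log n$ draws. At $\epsilon=1$, condition (3) therefore has the correct leading term.

### B. Removing the Weights

The first ingredient is deterministic.

**Lemma 1.** *For every outcome of the sampling, $0<\chi\le\max_\phi w_s(\phi)$ and $\mathbf S_w\preceq\chi\,\mathbf S_s$.*

The corresponding step in [1] introduces a weighted estimator and invokes the optimality of least squares. Here it follows from one scalar identity.

### C. Mean of the Regularized Covariance

The second ingredient replaces matrix concentration. The matrix $\mathbf S_w$ may be singular, so we add a small multiple of $\mathbf S$ before inverting it.

**Lemma 2.** *Let $\epsilon,\gamma\in(0,1)$ and $q\ge(n/\epsilon)\log(1/\gamma)$. Then the matrix*
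$$\mathbf M=\Big(\gamma\,\mathbf S+\frac{\mathbf S_w}{1-\epsilon}\Big)^{-1}\tag{6}$$
*satisfies $\mathbb E\{\mathbf M\}\preceq\mathbf S^{-1}$.*

The proof has a filtering interpretation. After a change of coordinates, each draw is a measurement along a random unit vector $u$ with $\mathbb E\{uu^T\}=\mathbf I/n$. The optimal filter does at least as well as one with gain $\eta u$, where $\eta$ is a deterministic number. The latter performs a relaxed step of the randomized Kaczmarz method [17], and its covariance is given by the Joseph formula [18]. If its mean covariance is bounded by a multiple of $\mathbf I$ before a step, the same holds afterwards, so only that multiple has to be tracked.

Theorem 1 follows from the two lemmas by Markov's inequality. A different choice of constants removes $\epsilon$ altogether.

**Corollary 1.** *If $\Phi$ is a finite frame for $\mathbb{R}^n$ and $q\ge10\,n\log(432n)$, then, with probability at least $1/4$, the family $\Phi_s$ is a frame and satisfies (4) and (5) with $\epsilon=0$.*

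*Remark 1.* By Lemma 1, all these bounds remain true when $\bar\chi$ is replaced by $\mathbb E\{\max_\phi w_s(\phi)\}$. This recovers the corollary that follows Theorem 5 in [1].

## VI. Discussion and Conclusion

The earlier proof first establishes $(1-\epsilon)\mathbf S\preceq\mathbf S_w\preceq(1+\epsilon)\mathbf S$, and almost all of its difficulty lies in that step. We do not prove this spectral approximation, which is not among the conclusions of [1, Theorem 5]. Those conclusions need only two traces of a covariance matrix. Traces are linear, so a bound on the mean covariance is enough.

If a matrix Chernoff bound is granted, the concentration argument is also short, and rebalancing its constants would likewise remove $\epsilon$. The gain here is that no such bound has to be granted or proved. Matrix exponentials, symmetrization, higher moments, and the trace inequalities behind them are replaced by a completed square and a scalar induction.

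The argument also shows where the factor $\log n$ comes from. To remove the regularization, we bound a largest eigenvalue by a trace, which requires $\gamma$ of order $1/n$. The scalar recursion then needs about $n\log(1/\gamma)$ draws to make up for so small a starting value.

## Appendix: Proofs of the Results

*Proof of Proposition 1:* Let $x$ be orthogonal to every member of (1), and put $f_i(t)=e_i^T\mathrm e^{\mathbf At}x$ for $i\in\Omega$. Then
$$\mathrm p(d/dt)f_i=e_i^T\mathrm p(\mathbf A)\mathrm e^{\mathbf At}x=0 .$$
The entries of $E$ span the solutions of this scalar differential equation, so $f_i(t)=E(t)c_i$ for some complex vector $c_i$. Since $f_i$ vanishes on $\Theta_i$, we have $\mathbf E_ic_i=0$ and hence $c_i=0$. Thus $\mathbf C_\Omega\mathrm e^{\mathbf At}x=0$ for all $t$, and observability gives $x=0$. ∎

*Proof of Lemma 1:* Write $w=w_s(\phi)$, and let all sums run over $\Phi_s$. The set in (2) contains $\max_\phi w_s(\phi)$, which gives the upper bound on $\chi$. By continuity,
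$$\sum w(\chi-w)\,\phi\phi^T\succeq\mathbf 0 .$$
This would fail for $\chi=0$, so $\chi>0$. The identity $\chi(\chi-w)=(\chi-w)^2+w(\chi-w)$ now gives
$$\chi\,(\chi\mathbf S_s-\mathbf S_w)=\sum(\chi-w)^2\phi\phi^T+\sum w(\chi-w)\,\phi\phi^T\succeq\mathbf 0 .$$
Dividing by $\chi$ completes the proof. ∎

*Proof of Lemma 2:* The vectors $u_k=\mathbf S^{-1/2}\phi_k/\sqrt{r_{\phi_k}}$ are independent and have norm one. By the definitions of $\pi$ and $w_s$,
$$\mathbb E\{u_ku_k^T\}=\frac1n\mathbf I,\qquad \mathbf S^{-1/2}\mathbf S_w\mathbf S^{-1/2}=\frac nq\sum_{k=1}^qu_ku_k^T .$$
Set
$$b=\frac{(1-\epsilon)q}{n},\qquad \mathbf R_k=\Big(\gamma b\,\mathbf I+\sum_{j=1}^ku_ju_j^T\Big)^{-1}.$$
Then $\mathbf S^{1/2}\mathbf M\mathbf S^{1/2}=b\,\mathbf R_q$, so we must show that $\mathbb E\{\mathbf R_q\}\preceq\mathbf I/b$.

Define positive deterministic numbers by
$$\beta_0=\gamma b,\qquad \eta_k=\frac1{1+\beta_k},\qquad \beta_{k+1}=\frac{\beta_k}{1-\eta_k/n}.$$
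We claim that $\mathbb E\{\mathbf R_k\}\preceq\mathbf I/\beta_k$ for $0\le k\le q$. Equality holds for $k=0$. Assume the claim for some $k<q$, and abbreviate $u=u_{k+1}$, $\eta=\eta_k$, $\beta=\beta_k$, and $a=1+u^T\mathbf R_ku$. Apply the Sherman–Morrison formula and then add the positive semidefinite matrix $a^{-1}(\mathbf R_ku-a\eta u)(\mathbf R_ku-a\eta u)^T$. This gives
$$\mathbf R_{k+1}=\mathbf R_k-\frac{\mathbf R_kuu^T\mathbf R_k}{a}\ \preceq\ (\mathbf I-\eta uu^T)\,\mathbf R_k\,(\mathbf I-\eta uu^T)+\eta^2uu^T .$$
Since $\mathbf R_k$ is independent of $u$, the induction hypothesis yields
$$\mathbb E\{\mathbf R_{k+1}\mid u\}\preceq\frac1\beta(\mathbf I-\eta uu^T)^2+\eta^2uu^T=\frac1\beta(\mathbf I-\eta uu^T),$$
where the equality uses $u^Tu=1$ and $(1+\beta)\eta^2=\eta$. The mean of the right-hand side is $\beta^{-1}(1-\eta/n)\mathbf I=\mathbf I/\beta_{k+1}$, which proves the claim.

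It remains to check that $\beta_q\ge b$. The recursion gives
$$\beta_{k+1}-\beta_k\ge\frac{\beta_k\eta_k}{n},\qquad \log\beta_{k+1}-\log\beta_k\ge\frac{\eta_k}{n}.$$
The right-hand sides add up to $1/n$. Summing over $k$ and using $\log(1/\gamma)\le\epsilon q/n$, we obtain
$$\beta_q+\log\beta_q\ \ge\ \frac qn+\log(\gamma b)\ \ge\ b+\log b .$$
The function $t\mapsto t+\log t$ is strictly increasing, so $\beta_q\ge b$. ∎

*Proof of Theorem 1:* We may assume $\epsilon<1$, because the strict inequality (3) survives a small decrease of $\epsilon$. Take $\gamma=1/(48n)$ in (6) and define
$$Y=\frac{\operatorname{Tr}(\mathbf M)}{\operatorname{Tr}(\mathbf S^{-1})},\qquad Z=\frac1n\operatorname{Tr}\big(\mathbf S^{1/2}\mathbf M\mathbf S^{1/2}\big).$$
Both variables are positive, and both have mean at most $1$ by Lemma 2.

No eigenvalue of $\mathbf S^{1/2}\mathbf M\mathbf S^{1/2}$ exceeds its trace $nZ$, so $\mathbf S\preceq nZ\,\mathbf M^{-1}$. Together with Lemma 1, this gives
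$$\chi\,\mathbf S_s\succeq\mathbf S_w=(1-\epsilon)(\mathbf M^{-1}-\gamma\mathbf S)\succeq(1-\epsilon)(1-\gamma nZ)\,\mathbf M^{-1}.\tag{7}$$
Hence $\Phi_s$ is a frame whenever $Z<48$. By Markov's inequality, this has probability at least $47/48$.

Next, the positive variable $W=2\chi/\bar\chi+Y+Z$ has mean at most $4$. By Markov's inequality, $W\le16/3$ with probability at least $1/4$. On this event, the arithmetic–geometric mean inequality gives
$$\chi\,(Y+Z)\le\frac{\bar\chi}{2}\Big(\frac W2\Big)^2\le\frac{32}{9}\,\bar\chi .\tag{8}$$
On the same event, $\gamma nZ\le1/9$. So (7) shows that $\Phi_s$ is a frame and that
$$\mathbf S_s^{-1}\preceq\frac{9\chi}{8(1-\epsilon)}\,\mathbf M .\tag{9}$$
Taking traces in (9) and using (8), we find
$$\frac{\rho_d(\Phi_s)^2}{\rho_d(\Phi)^2}\le\frac{9\chi Y}{8(1-\epsilon)}\le\frac{4\bar\chi}{1-\epsilon},$$
which is (4). Finally, apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf B=\mathbf S^{1/2}\mathbf S_s^{-1}\mathbf S^{1/2}$. By (9) and (8),
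$$\exp\Big(\frac{\rho_e(\Phi_s)-\rho_e(\Phi)}{n}\Big)=(\det\mathbf B)^{1/n}\le\frac{\operatorname{Tr}(\mathbf B)}{n}\le\frac{9\chi Z}{8(1-\epsilon)}\le\frac{4\bar\chi}{1-\epsilon},$$
which is (5). ∎

*Proof of Corollary 1:* Repeat the preceding proof, applying Lemma 2 with $\epsilon=1/10$ and $\gamma=1/(432n)$. When $W\le16/3$, the coefficient of $\mathbf M^{-1}$ on the right of (7) is at least $\frac9{10}\cdot\frac{80}{81}=\frac89$. Thus $\mathbf S_s^{-1}\preceq\frac98\chi\mathbf M$, which is (9) with $\epsilon=0$. The remaining steps are unchanged. ∎
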